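# Robust Gradients Are Soft-Thresholded Image Differences

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An image classifier can often be made to change its answer by a perturbation too small to see. The usual defense is to train on worst-case perturbations [1]. Tsipras et al. [2] found that this defense has a side effect: the input gradients of the model become sparse and trace the object in the image. Collins, Li and Li [3] reproduced the effect on MNIST and saw that it persists at adversarial test examples. They also found experimentally that a robust linear classifier on their modified Bernoulli model ignores features below a threshold and weights the others linearly. But a linear classifier has the same gradient at every image, so it cannot account for a gradient that moves with the digit. This paper asks:

*What is the gradient of the classifier that adversarial training is trying to find?*

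We study two classes, the logistic loss, and $\ell_\infty$ attacks of any radius $\epsilon$. The images may have any bounded distribution, observed with Gaussian pixel noise, and the risk is minimized over all continuous functions.

When the noise is small, the gradient at an adversarial example is close, up to scale, to **the image minus a rival image of the other class, soft-thresholded at $2\epsilon$**. On a training set, the rival is an approximate nearest neighbor. At every noise level the gradient has **exact zeros**. If images of opposite classes differ by more than $\epsilon$ in at most $k$ pixels, with values in $[0,1]$, then on average at most $k/\epsilon$ entries are nonzero. This holds however large the image is and wherever those pixels lie.

**Roadmap.** Section 2 gives the setup and reviews earlier explanations.

In Section 3, we introduce the data model and show that the support of the standard gradient cannot depend on the image. We then state the formula for the robust gradient, a sharp bound on its support, and a thresholding theorem valid at all inputs.

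In Section 4, we show that any network with nearly optimal risk inherits an approximate version of the sparse support. The proofs are in Appendices A and B.

## 2 Adversarial Training

**Adversarial robustness setup.** Let $(X,Y)\in\mathbb R^d\times\{\pm1\}$ be a labeled example and let $\ell(t)=\log(1+e^{-t})$. For a continuous $f:\mathbb R^d\to\mathbb R$, define the adversarial margin, loss and risk by

$$M_f(x,y)=\min_{\|\delta\|_\infty\le\epsilon}yf(x+\delta),\qquad L_f=\ell(M_f),\qquad R(f)=\mathbb E\,L_f(X,Y). \tag{1}$$

Write $R^*=\inf_f R(f)$. We use $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero entries.

**Gradients at adversarial examples.** Suppose $\delta$ attains the minimum in (1). Then $yf(x+\delta+z)\ge M_f(x+z,y)$, with equality at $z=0$. Hence $\nabla_xM_f(x,y)=y\nabla f(x+\delta)$ whenever both gradients exist. Up to a negative scalar, $\nabla_xM_f$ is therefore the loss gradient at the adversarial example, which is the object shown in Figure 1(b) of [3].

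**Earlier explanations.** Thresholding is understood for linear classifiers [2, 4], and for two Gaussians with the same covariance the optimal robust classifier is linear [5].

The closest nonlinear result is due to Lunk et al. [6]. They train two-layer networks with a total variation form of adversarial training and let $\epsilon\to0$. The limit is a Bayes classifier that minimizes the mean $\ell_1$ norm of its gradient plus a Barron seminorm. This identifies a penalty that favors sparsity, but does not bound or locate the support. We treat the objective (1) at fixed $\epsilon$, though unlike [6] we do not study sampling error.

Several works concern the direction of the gradient. Shah et al. [7] identify *feature leakage*, in which a standard model highlights locations that matter only in other images. Srinivas et al. [8] show that gradients of the standard Bayes classifier lie on a signal manifold. Serrurier et al. [9] show that 1-Lipschitz classifiers trained with a transport loss have gradients along a transport plan. Ganz et al. [10] use the difference to a nearest neighbor in another class as a heuristic target for gradients. Theorem 1 derives a thresholded version of that heuristic from (1).

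**Tools.** We use the duality between adversarial risk and optimal transport [5, 11, 12], constructing the optimizers by entropic scaling as in [13]. Our main lemma is a version of the five gradients inequality of De Philippis et al. [14], which Caillet [15] extended to non-quadratic costs. We prove it for the degenerate cost of an $\ell_\infty$ attack and localize it to a given loss value and pixel value. The use of Gaussian curvature to obtain dimension-free transport estimates is in the spirit of Caffarelli [16].

## 3 Optimal Classifiers for the Smoothed Image Model

The Bernoulli model of [3] has binary pixels that are independent given the label, and its informative pixels sit at fixed positions. Our model drops these restrictions and adds noise.

### 3.1 Images with pixel noise

**Definition 1** (Smoothed Image Model)**.** *Let $\nu_+,\nu_-$ be compactly supported probability measures on $\mathbb R^d$, and let $\sigma>0$. Draw a uniform label $Y$, a clean image $S\sim\nu_Y$, and independent noise $N\sim\mathcal N(0,\sigma^2I)$. The input is $X=S+N$. Its density given $Y=\pm1$ is denoted by $p_\pm$.*

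When $\nu_\pm$ are empirical measures, $R$ is the class-balanced adversarial training objective on a finite data set with Gaussian augmentation.

Let $T$ be soft thresholding at $2\epsilon$, so that $T(z)_j=\operatorname{sign}(z_j)(|z_j|-2\epsilon)_+$. For $a\ge0$, define the contrast above level $a$ by

$$K_a=\sup_{s\in\operatorname{supp}\nu_+,\ s'\in\operatorname{supp}\nu_-}\ \sum_{j=1}^d\big(|s_j-s'_j|-a\big)_+. \tag{2}$$

For instance, suppose that pixels lie in $[0,1]$ and that images of opposite classes differ by more than $a$ in at most $k$ pixels. Then $K_a\le k$. The $k$ pixels may vary from pair to pair, and all other pixels may carry faint texture that predicts the label.

### 3.2 Standard Classification

For $\epsilon=0$ the optimal classifier is $f_0=\log(p_+/p_-)$. Differentiating the Gaussian convolution gives Tweedie's formula [17]:

$$\sigma^2\nabla\log p_y(x)=\mathbb E[S\mid X=x,Y=y]-x. \tag{3}$$

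So $\sigma^2\nabla f_0$ is a difference of two denoised images, faint texture included.

**Proposition 1.** *Each $\partial_jf_0$ is either identically zero or nonzero almost everywhere. If $\nu_+\neq\nu_-$ and both are invariant under cyclic translations of the image, then $\|\nabla f_0(X)\|_0=d$ almost surely.*

*Proof.* The densities are positive and real analytic, so $\partial_jf_0$ is real analytic, which gives the first claim. Under translation invariance, if one partial derivative vanishes identically then all do. In that case $p_+=p_-$, and hence $\nu_+=\nu_-$. $\square$

### 3.3 Robust Classification

From now on $\epsilon>0$.

**Proposition 2.** *The risk $R$ has a Lipschitz minimizer, and all minimizers have the same adversarial margin $M$.*

*Proof.* See Appendix A. $\square$

The margin $M$ is Lipschitz, so we may define, almost surely, the *saliency map*

$$g=\sigma^2\nabla_xM(X,Y).$$

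Thus $g_j>0$ means that brightening pixel $j$ lowers the adversarial loss $L=\ell(M(X,Y))$. Our first theorem identifies $g$.

**Theorem 1** (Shape of the gradient)**.** *Let $\mathcal E=4K_{2\epsilon}\,\sigma\sqrt{2\log 2d}$. There is a random clean image $S'\in\operatorname{supp}\nu_{-Y}$, jointly distributed with $(S,X,Y)$ and called the rival, such that*

$$\mathbb E\,\big\|g-T(S-S')\big\|^2\le\mathcal E. \tag{4}$$

*If each of $\nu_\pm$ is uniform on at most $n$ images, then the rival is an approximate nearest neighbor:*

$$\mathbb E\,\|T(S-S')\|^2\le\mathbb E\min_{s'\in\operatorname{supp}\nu_{-Y}}\|T(S-s')\|^2+2\sigma^2\log n+\mathcal E. \tag{5}$$

*Proof.* See Appendix B.1. $\square$

The dimension and the size of the data set enter these errors only through logarithms. For a fixed training set in which each minimum in (5) is attained at a unique image $s'(S)$, the theorem gives $g\to T(S-s'(S))$ in mean square as $\sigma\to0$.

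A mean square bound does not produce zeros. The next theorem does, at every noise level.

**Theorem 2** (Support of the gradient)**.** *For every $0\le a<2\epsilon$,*

$$\mathbb E\big[\|g\|_0\ \big|\ Y,L\big]\le\frac{K_a}{2\epsilon-a}. \tag{6}$$

*The right side cannot be multiplied by any constant less than one. If clean images have nonnegative pixels, then for every $j$,*

$$\mathbb E\big[(S_j-2\epsilon)\mathbf 1\{g_j>0\}\ \big|\ Y,L,X_j\big]\ge0. \tag{7}$$

*Proof.* See Appendix B.2. $\square$

The conditioning on $L$ shows that (6) holds among misclassified examples as well as confident ones. Taking $a=\epsilon$ gives the bound $k/\epsilon$ from the introduction. Since $(t-\epsilon)_+\le t^2/4\epsilon$, it also gives $\mathbb E\|g\|_0\le\sup\|s-s'\|^2/4\epsilon^2$. On translation invariant data, the standard optimum uses all $d$ pixels by Proposition 1.

The last theorem of this section covers all inputs, including unperturbed ones.

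**Theorem 3** (Thresholding at all inputs)**.** *There is a Lipschitz minimizer $f^*$ such that, for all weights $\lambda\in[0,\infty)^d$ and almost every $z$,*

$$\sigma^2\sum_j\lambda_j|\partial_jf^*(z)|\le\sup_{s,s'}\sum_j\lambda_j\,|T(s-s')_j|, \tag{8}$$

*where $s,s'$ range as in (2).*

*Proof.* See Appendix B.3. $\square$

In particular, $\|\nabla f^*\|_1\le K_{2\epsilon}/\sigma^2$. Also, $f^*$ ignores every pixel in which the classes never differ by more than $2\epsilon$. This threshold does not depend on $d$.

### 3.4 Consequences

**Positive evidence lies on the strokes.** By (7), pixels with $g_j>0$ have mean clean brightness at least $2\epsilon$ in the image being explained. This limits feature leakage. Suppose the clean images are binary with at most $k$ bright pixels. Multiplying (7) by $\mathbf 1\{X_j\le1/2\}$ and summing gives

$$\mathbb E\,\#\{j:g_j>0,\ X_j\le\tfrac12\}\le\frac1{2\epsilon}\sum_j\mathbb P(S_j=1,\ N_j\le-\tfrac12)\le\frac{k}{2\epsilon}e^{-1/(8\sigma^2)}.$$

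**The support is where the image and its rival differ.** At low noise, the two sets nearly coincide.

**Corollary 1.** *Let clean pixels lie in $[0,1]$. Suppose that any two images of opposite classes differ by at least $3\epsilon$ on a set of at most $k$ pixels, and by at most $\epsilon$ elsewhere. Let $I$ be this set for the pair $(S,S')$, and let $\rho=4\sigma\sqrt{2\log2d}/\epsilon^2$. Then*

$$\mathbb E\,\big|\operatorname{supp}(g)\,\triangle\,I\big|\le k(\rho+\sqrt\rho).$$

*Proof.* See Appendix B.2. $\square$

## 4 Nearly optimal networks inherit the sparse support

ReLU networks can approach $R^*$. If $f^*$ is $\Lambda$-Lipschitz for $\|\cdot\|_\infty$ and $(z_i)$ is dense, the networks $\max_{i\le m}\{f^*(z_i)-\Lambda\|z-z_i\|_\infty\}$ do so as $m\to\infty$. A small rapid oscillation can change almost all gradients while barely changing the risk, so Theorem 2 cannot hold verbatim for near-minimizers. The following version does hold, for every architecture.

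**Theorem 4.** *Let $a\ge0$ and $r>0$ satisfy $a+2r<2\epsilon$. One can attach to $(X,Y)$ a random set of pixels $J$ and a random point $Z$ such that*

$$\mathbb E|J|\le\frac{K_a}{2\epsilon-a-2r}$$

*and the box $B=\{z:z_J=Z_J,\ \|z-Z\|_\infty\le r\}$ lies within $\ell_\infty$ distance $\epsilon$ of $X$. Every continuous $f$ with $R(f)\le R^*+\eta$ satisfies*

$$\mathbb E\Big[L_f(X,Y)-\min_{z\in B}\ell(Yf(z))\Big]\le2\eta. \tag{9}$$

*If $f$ is continuously differentiable, then also*

$$\mathbb E\,\min_{z\in B}\sum_{j\notin J}\big|\partial_{z_j}\ell(Yf(z))\big|\le\frac{2\eta}{r}. \tag{10}$$

*The pair $(J,Z)$ does not depend on $f$.*

*Proof.* See Appendix B.4. $\square$

By (9), every point of $B$ is a nearly worst-case attack, even though all pixels outside $J$ may move at once. By (10), at one of these attacks the total gradient mass outside $J$ is at most $2\eta/r$ on average, with no factor of $d$. The bounds are informative when $\eta$ is small compared with the loss itself.

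A network whose background gradient stays large throughout $B$ must therefore be suboptimal. This agrees with [3], where the fully connected networks had both nonzero background gradients and poor robust accuracy.

## 5 Concluding Remarks and Future Directions

The thresholding that [3] observed for linear classifiers also governs the optimal nonlinear classifier. There it acts on the difference between an image and its rival, so the surviving pixels change from image to image. Sparse gradients that follow the object come from the objective itself, without convolutions, weight decay or any bias of the optimizer.

**Future Directions.** Theorems 1 and 2 concern adversarial examples and hold on average. At unperturbed inputs we prove only (8), and we do not know whether a bound on the support holds there. Our bounds are useful when $K_a\ll d$, which excludes the Bernoulli model itself, since two of its images can differ in every pixel. The proofs are also specific to two classes. Finally, we do not analyze training dynamics, and so we do not explain why convolutional networks are easier to train robustly than fully connected ones.

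## A Proof of Proposition 2 and the Main Lemma

Let $Q=[-2\epsilon,2\epsilon]^d$. For $\omega\in[0,1]$, put $c(h)=\omega\|h\|^2/2$. An *$\omega$-system* consists of Lipschitz functions $u,v$ on $\mathbb R^d$ and a random pair $(X,X')$, with $H=X-X'$, such that:

- **(i)** $u(x)=\min_{h\in Q}[v(x-h)+c(h)]$ and $v(x)=\max_{h\in Q}[u(x+h)-c(h)]$ for all $x$;
- **(ii)** $X$ has density $p_+$ and $X'$ has density $q=e^vp_-$;
- **(iii)** almost surely, $H\in Q$ and $u(X)=v(X')+c(H)$.

A $0$-system will describe the optimal classifier. Positive $\omega$ serves only to select a coupling with few large displacements.

### A.1 Existence

**Lemma 1.** *There is a constant $\Lambda$ such that, for every $\omega\in[0,1]$, an $\omega$-system exists with $u$ and $v$ both $\Lambda$-Lipschitz for $\|\cdot\|_\infty$.*

*Proof.* Let $b(x,h)=\log p_+(x+h)-\log p_-(x)$. By (3), $\nabla_xb$ is bounded on $\mathbb R^d\times Q$. Choose $\Lambda$ so that every $b(\cdot,h)$ is $\Lambda$-Lipschitz. For $\theta>0$, with $\mathbb E_h$ the uniform average over $Q$, define

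$$\mathsf Av(x)=-\theta\log\mathbb E_h\,e^{-(v(x-h)+c(h))/\theta},\qquad \mathsf Bu(x)=\frac{\theta}{1+\theta}\log\mathbb E_h\,e^{(u(x+h)-c(h))/\theta+b(x,h)}.$$

Both maps preserve the set of $\Lambda$-Lipschitz functions, and

$$|\mathsf{BA}v-\mathsf{BA}\tilde v|(x)\le(1+\theta)^{-1}\sup_{x+2Q}|v-\tilde v|.$$

That set is complete for the norm $\sup_x|v(x)|/(8\epsilon/\theta+\|x\|_\infty)$. In this norm $\mathsf{BA}$ contracts by the factor $(1+\theta/2)/(1+\theta)$. Let $v_\theta$ be its fixed point and let $u_\theta=\mathsf Av_\theta$.

Give $(X,H)$ the density

$$p_+(x)\,e^{(u_\theta(x)-v_\theta(x-h)-c(h))/\theta}/\operatorname{vol}(Q)\qquad\text{on }\mathbb R^d\times Q.$$

The equation $u_\theta=\mathsf Av_\theta$ says that $X$ has density $p_+$. The equation $v_\theta=\mathsf Bu_\theta$ says that $X'=X-H$ has density $e^{v_\theta}p_-$. From the form of the density, for $t>0$,

$$\mathbb P\big(v_\theta(X')+c(H)-u_\theta(X)>t\big)\le e^{-t/\theta}. \tag{11}$$

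The normalization $\int e^{v_\theta}p_-=1$ and the Lipschitz bound keep $v_\theta(0)$ bounded, and hence also $u_\theta(0)$. The laws of $(X,H)$ are tight. Along a subsequence $\theta\to0$, the functions therefore converge locally uniformly and the laws converge weakly.

Laplace's principle turns the two fixed point equations into (i). Dominated convergence gives (ii). Finally, (11) gives $v(X')+c(H)\le u(X)$ almost surely in the limit, and (i) gives the reverse inequality. $\square$

### A.2 The translation inequality

In any $\omega$-system, (i) and (iii) imply that almost surely

$$u(X+z)-u(X)\le v(X'+z)-v(X')\qquad\text{for all }z. \tag{12}$$

By Rademacher's theorem and (ii), the gradients $\nabla u(X)$ and $\nabla v(X')$ exist almost surely. By (12) they are equal. Put

$$g=\sigma^2\nabla u(X)=\sigma^2\nabla v(X').$$

The point $H$ maximizes $u(X'+h)-c(h)$ over $Q$. The first order conditions give

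$$\begin{aligned}\omega>0:&\quad H_j\text{ is }g_j/(\sigma^2\omega)\text{ clipped to }[-2\epsilon,2\epsilon];\\ \omega=0:&\quad H_j=2\epsilon\operatorname{sign}(g_j)\text{ whenever }g_j\ne0.\end{aligned} \tag{13}$$

Given $(X,X')$, draw $S$ from the posterior of the clean image in class $+1$ at input $X$. Independently, draw $S'$ from the posterior in class $-1$ at input $X'$. Then $(S,X)$ has the law of the data given $Y=+1$. Write $D=S-S'$.

**Lemma 2.** *(a) In any $\omega$-system, for all $\xi\in\mathbb R^d$ and $\tau\in\mathbb R$,*

$$\mathbb E\big[\mathbf 1\{\xi\cdot g>\tau\}\ \xi\cdot(D-H-g)\big]\ge0.$$

*(b) In a $0$-system, for $\xi=\pm e_j$ and $\tau\ge0$,*

$$\mathbb E\big[\mathbf 1\{\xi\cdot g>\tau\}\,(\xi\cdot D-2\epsilon-|g_j|)\ \big|\ u(X),X_j\big]\ge0.$$

*Proof.* Let $\Phi:\mathbb R\to[0,1]$ be continuous and nondecreasing, and let $w:\mathbb R^2\to[0,1]$ be Lipschitz. For (a), take $w\equiv1$. For (b), require $\Phi=0$ on $(-\infty,0]$. For $t>0$, set

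$$F_t(x)=w\big(u(x),\xi\cdot x\big)\,\Phi\Big(\frac{u(x+t\xi)-u(x)}t\Big),$$

$$G_t(x)=w\big(v(x),\xi\cdot x+2\epsilon\big)\,\Phi\Big(\frac{v(x+t\xi)-v(x)}t\Big).$$

We claim that, as $t\to0$,

$$\mathbb EF_t(X)\le\mathbb EG_t(X')+o(t),\qquad \mathbb EG_t(X'-t\xi)\le\mathbb EF_t(X-t\xi)+o(t). \tag{14}$$

Apply (12) with $z=\pm t\xi$. In each inequality of (14), it shows that the $\Phi$ factor on the left is pointwise at most the $\Phi$ factor on the right. This proves (14) in case (a).

In case (b), let $\Gamma=2\epsilon-\xi\cdot H\ge0$. If $\Gamma\ge t$, then $H+t\xi\in Q$. By (i) and (iii),

$$u(X+t\xi)\le v(X')=u(X),\qquad v(X'-t\xi)\ge u(X)=v(X').$$

So $F_t(X)=G_t(X'-t\xi)=0$ on this event. If $\Gamma<t$, the two $w$ factors in either inequality differ by at most a constant times

$$\Gamma+|u(X-t\xi)-v(X'-t\xi)|.$$

Now $\mathbb E[\Gamma\mathbf 1\{\Gamma<t\}]\le t\,\mathbb P(0<\Gamma<t)=o(t)$. The second term divided by $t$ is bounded, and it tends to zero almost surely because $u(X)=v(X')$ and $\nabla u(X)=\nabla v(X')$. This proves (14) in case (b).

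Adding the two inequalities in (14) and changing variables gives

$$\int F_t(x)\frac{p_+(x+t\xi)-p_+(x)}t\,dx\ge\int G_t(x)\frac{q(x+t\xi)-q(x)}t\,dx-o(1).$$

Both densities are locally Lipschitz, and their gradients have Gaussian decay. The bounded functions $F_t,G_t$ converge almost everywhere to limits $F_0,G_0$, in which directional derivatives replace the difference quotients. By dominated convergence,

$$\mathbb E\big[F_0(X)\,\xi\cdot\nabla\log p_+(X)\big]\ge\mathbb E\big[G_0(X')\,\xi\cdot(\nabla v+\nabla\log p_-)(X')\big].$$

Moreover $F_0(X)=G_0(X')$ almost surely. In case (b) this uses (13), which gives $\Gamma=0$ whenever $\xi\cdot g>0$. Multiplying by $\sigma^2$ and using (3), we obtain

$$\mathbb E\big[w(u(X),\xi\cdot X)\,\Phi(\xi\cdot g/\sigma^2)\ \xi\cdot(D-H-g)\big]\ge0.$$

Let $\Phi$ increase to the indicator of $(\tau/\sigma^2,\infty)$. This gives (a). In case (b), we have $\xi\cdot H=2\epsilon$ and $\xi\cdot g=|g_j|$ on the event $\{\xi\cdot g>\tau\}$. Since $w$ is an arbitrary Lipschitz function into $[0,1]$, the conditional inequality follows. $\square$

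**Lemma 3.** *There is a $0$-system with $\mathbb E\sum_j(|H_j|-a)_+\le K_a$ for all $0\le a<2\epsilon$.*

*Proof.* Take the system of Lemma 1 with $\omega>0$, and let $\xi=\pm e_j$. By (13), $\{\xi\cdot H>a\}=\{\xi\cdot g>\sigma^2\omega a\}$, and $\xi\cdot g>0$ on this event. Lemma 2(a) gives

$$\mathbb E(\xi\cdot H-a)_+\le\mathbb E\big[\mathbf 1\{\xi\cdot H>a\}(\xi\cdot D-a)\big]\le\mathbb E(\xi\cdot D-a)_+.$$

Summing over the $2d$ choices of $\xi$ gives the desired bound for this system. Now let $\omega\to0$ along a subsequence, using the compactness argument of Lemma 1. Properties (i)–(iii) and the bound pass to the limit. $\square$

### A.3 Proof of Proposition 2

Take any $0$-system and define the Lipschitz function

$$f^*(z)=\max_{\|\delta\|_\infty\le\epsilon}u(z+\delta).$$

By (i), $M_{f^*}(x,-1)=-v(x)$. Clearly $M_{f^*}(x,+1)\ge u(x)$. For the reverse inequality, choose $x'\in x+Q$ with $v(x')=u(x)$. At the midpoint $z$ of $x$ and $x'$ we have $f^*(z)\le v(x')$. Hence $M_{f^*}(x,+1)=u(x)$.

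For any continuous $f$, put

$$\alpha=M_f(X,+1),\qquad\beta=-M_f(X',-1),\qquad U=u(X)=v(X').$$

Then $\alpha\le f((X+X')/2)\le\beta$. By (ii),

$$2R(f)=\mathbb E\big[\ell(\alpha)+e^{-U}\ell(-\beta)\big].$$

The strictly convex function $\varphi(t)=\ell(t)+e^{-U}\ell(-t)$ has derivative $(e^{t-U}-1)/(1+e^t)$, so its minimum is at $t=U$. For $f^*$ we have $\alpha=\beta=U$, and $R(f^*)$ is finite. Therefore

$$2R(f)-2R(f^*)=\mathbb E[\varphi(\beta)-\varphi(U)]+\mathbb E[\ell(\alpha)-\ell(\beta)], \tag{15}$$

where both integrands are nonnegative. So $f^*$ is a minimizer, and every minimizer has $\alpha=\beta=U$ almost surely. Margins are continuous and $p_+,q$ are positive. Hence every minimizer has margins $u$ and $-v$ everywhere. $\square$

## B Proofs of the Theorems

Exchanging the classes and replacing $f$ by $-f$ preserves the problem. It therefore suffices to prove the bounds in expectation given $Y=+1$. We use the $0$-system of Lemma 3. By Appendix A.3, its vector $g$ is the saliency map, and we take its $S'$ as the rival.

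### B.1 Proof of Theorem 1

Write $V=T(D)$. We show that $g$ correlates with $V$ and that it is almost as long as $V$.

Take expectations in Lemma 2(b), integrate over $\tau\in(0,\infty)$, and sum over the $2d$ directions. Since $\|D-V\|_\infty\le2\epsilon$, this gives

$$\mathbb E\|g\|^2\le\mathbb E\big[g\cdot D-2\epsilon\|g\|_1\big]\le\mathbb E[g\cdot V].$$

Consequently,

$$\mathbb E\|g-V\|^2\le\mathbb E\|V\|^2-\mathbb E\|g\|^2. \tag{16}$$

Let $\gamma=\mathcal N(0,\sigma^2I)$. For a probability measure $\mu$ with $\log(d\mu/d\gamma)$ Lipschitz, the inequalities of Talagrand [19] and Gross [18] state that

$$W_2^2(\mu,\gamma)\le2\sigma^2\,\mathrm{KL}(\mu\|\gamma)\le\sigma^4\int\Big\|\nabla\log\frac{d\mu}{d\gamma}\Big\|^2d\mu.$$

The first inequality holds for every $\mu$.

Put $N'=X'-S'$. By (ii), the law of $(S',X')$ has density $e^{v(x')}$ with respect to the data law of class $-1$. So, given $S'=s'$, the law of $N'$ has density proportional to $e^{v(s'+\cdot)}$ with respect to $\gamma$. Let $\kappa$ be the mean KL divergence of this conditional law from $\gamma$. Gross's inequality gives

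$$2\sigma^2\kappa\le\sigma^4\,\mathbb E\|\nabla v(X')\|^2=\mathbb E\|g\|^2. \tag{17}$$

By convexity, $\mathrm{KL}(\operatorname{law}(N')\|\gamma)\le\kappa$. By Talagrand's inequality, on an enlarged probability space there is $\tilde N\sim\gamma$ with $\mathbb E\|N'-\tilde N\|^2\le2\sigma^2\kappa$.

We have $D=H+N'-N$ and $H\in Q$. Hence

$$|V_j|\le|N'_j-N_j|\le|N'_j-\tilde N_j|+\|\tilde N\|_\infty+\|N\|_\infty.$$

Multiply by $|V_j|$, sum over $j$, and use $\|V\|_1\le K_{2\epsilon}$:

$$\|V\|^2\le\tfrac12\|V\|^2+\tfrac12\|N'-\tilde N\|^2+K_{2\epsilon}\big(\|\tilde N\|_\infty+\|N\|_\infty\big).$$

Each Gaussian maximum has mean at most $\sigma\sqrt{2\log2d}$. Therefore

$$\mathbb E\|V\|^2\le2\sigma^2\kappa+\mathcal E. \tag{18}$$

Together, (16), (17) and (18) prove (4).

For (5), the chain rule for KL divergence gives

$$\mathbb E\,u(X)=\mathbb E\,v(X')=\mathrm{KL}(\operatorname{law}(S')\|\nu_-)+\kappa\ge\kappa.$$

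Fix $s\in\operatorname{supp}\nu_+$ and $s'\in\operatorname{supp}\nu_-$, and let $m=T(s-s')$. Since $s-s'-m\in Q$, property (i) gives $u(s+N)\le v(s'+m+N)$. Since $\int e^vp_-=1$ and $\nu_-(\{s'\})\ge1/n$, we have $\mathbb Ee^{v(s'+N)}\le n$.

Apply the inequality $\int\psi\,d\mu\le\mathrm{KL}(\mu\|\gamma)+\log\int e^\psi d\gamma$ with $\mu=\mathcal N(m,\sigma^2I)$ and $\psi=v(s'+\cdot)$. It yields

$$\mathbb E\,u(s+N)\le\frac{\|T(s-s')\|^2}{2\sigma^2}+\log n.$$

Minimizing over $s'$ and averaging over $s$ bounds $\mathbb Eu(X)$, and hence $\kappa$. Substituting into (18) proves (5). $\square$

### B.2 Proofs of Theorem 2 and Corollary 1

For $\xi=\pm e_j$, Lemma 2(b) with $\tau=0$ gives

$$(2\epsilon-a)\,\mathbb P\big(\xi\cdot g>0\mid u(X)\big)\le\mathbb E\big[(\xi\cdot D-a)_+\mid u(X)\big].$$

Sum over the $2d$ directions and use $\sum_j(|D_j|-a)_+\le K_a$. This proves (6), because $L=\ell(u(X))$ and $\ell$ is injective. If pixels are nonnegative, then $D_j\le S_j$, and Lemma 2(b) with $\xi=e_j$ and $\tau=0$ gives (7).

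For sharpness, let $\nu_+$ and $\nu_-$ be point masses at $s$ and $0$, and put $m=T(s)$. Set

$$H=s-m,\qquad v(x)=\frac{m\cdot x-\|m\|^2/2}{\sigma^2},\qquad u(x)=v(x-H).$$

This is a $0$-system, because $m\cdot H=2\epsilon\|m\|_1$ and $X-H\sim\mathcal N(m,\sigma^2I)$. So $g=T(s)$. Let $s$ have $k$ entries equal to $2\epsilon+t$ and all others zero. Then $\|g\|_0=k$, while the right side of (6) tends to $k$ as $t\downarrow0$. $\square$

For Corollary 1, note that $K_{2\epsilon}\le k$, so $\mathcal E\le k\epsilon^2\rho$. The vector $V=T(D)$ is supported on $I$, where $|V_j|\ge\epsilon$. By (4),

$$\mathbb E|I\setminus\operatorname{supp}g|\le\mathcal E/\epsilon^2\le k\rho.$$

Summing Lemma 2(b) with $\tau=0$ over all directions gives

$$\mathbb E\|g\|_1\le\mathbb E\sum_{j:g_j\ne0}(|D_j|-2\epsilon)\le\mathbb E\|V\|_1-\epsilon\,\mathbb E|\operatorname{supp}g\setminus I|.$$

Also $\|V\|_1-\|g\|_1\le\sum_{j\in I}|V_j-g_j|\le\sqrt k\,\|V-g\|$. Hence $\mathbb E|\operatorname{supp}g\setminus I|\le\sqrt{k\mathcal E}/\epsilon\le k\sqrt\rho$. $\square$

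### B.3 Proof of Theorem 3

Let $C$ be the right side of (8), and fix $\theta>0$. For $\zeta\in\{-1,0,1\}^d$, put

$$h_\zeta=\sum_j\big(\zeta_j\lambda_jg_j-\theta|\zeta_j|\big),\qquad m=\operatorname{ess\,sup}\max_\zeta h_\zeta<\infty.$$

For some $\zeta$, the event $A=\{h_\zeta>m-\theta\}$ has positive probability. Deleting one term of $h_\zeta$ leaves a sum that is at most $m$ almost surely. So on $A$ every term exceeds $-\theta$. This means that $\zeta_j\lambda_jg_j>0$ whenever $\zeta_j\ne0$, and then $H_j=2\epsilon\zeta_j$ by (13).

Let $\xi_j=\zeta_j\lambda_j$. The event $A$ has the form $\{\xi\cdot g>\tau\}$, and on it

$$\xi\cdot g>m-\theta,\qquad \xi\cdot(D-H)\le\sum_j\lambda_j(|D_j|-2\epsilon)_+\le C.$$

Lemma 2(a) therefore gives $m\le C+\theta$. It follows that $\sum_j\lambda_j|g_j|\le C+(d+1)\theta$ almost surely. Let $\theta\to0$. Since $p_+>0$, we get $\sigma^2\sum_j\lambda_j|\partial_ju|\le C$ almost everywhere.

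By mollification, $u(x+z)-u(x)\le tC/\sigma^2$ for all $x$ whenever $|z_j|\le t\lambda_j$ for all $j$. The function $f^*$ is a maximum of translates of $u$, so it has the same property. At each point of differentiability this gives (8). $\square$

### B.4 Proof of Theorem 4

Set $Z=(X+X')/2$ and $J=\{j:|H_j|>2\epsilon-2r\}$. Lemma 3 gives $(2\epsilon-2r-a)\,\mathbb E|J|\le K_a$.

Every point of $B$ is within distance $\epsilon$ of both $X$ and $X'$. In the notation of Appendix A.3, we therefore have $\alpha\le f\le\beta$ on $B$. So on $B$ the function $F=\ell\circ f$ takes values in $[\ell(\beta),\ell(\alpha)]$, where $\ell(\alpha)=L_f(X,+1)$. By (15), the length $W$ of this interval satisfies $\mathbb EW\le2\eta$. This proves (9).

For (10) we use Ekeland's penalization argument [20]. We may assume $J\ne\{1,\dots,d\}$. Fix $\lambda>W/r$ and maximize $F(z)-\lambda\|z-Z\|_\infty$ over $B$. Where $\|z-Z\|_\infty=r$, this function is at most $F(Z)+W-\lambda r<F(Z)$. So a maximizer $z$ lies in the relative interior of $B$.

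At that point, $\nabla F(z)\cdot\xi\le\lambda\|\xi\|_\infty$ for every $\xi$ supported outside $J$. Equivalently, $\sum_{j\notin J}|\partial_jF(z)|\le\lambda$. Letting $\lambda\downarrow W/r$ and taking expectations proves (10). $\square$
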